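# Optimal Generalization Bound for a General Class of Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural stochastic differential equations (neural SDEs) are continuous-depth models in which both the drift and the diffusion are trained. Marion [2] and Verma and Kumar [1] asked for generalization bounds for these models. We determine their worst-case generalization error up to logarithmic factors. With $n$ samples, $p$ parameters per layer, state dimension $d$ and depth $N\le\infty$, it is of order
$$\sqrt{p\,\min\{N,d\}/n}.$$
Depth therefore stops costing samples once it exceeds the state dimension. The coefficients and the loss need only be bounded and Lipschitz. The diffusion may be degenerate, and the weights may be arbitrary measurable functions of time. The matching lower bound holds for every learning rule. The main step is a compression result: about $d/\varepsilon^2$ of the layers of a neural SDE reproduce its expected losses to accuracy $\varepsilon$.

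## 1 INTRODUCTION

A neural SDE [4, 5] extends a neural ODE [3] by a trainable noise term. An input $x\in\mathbb R^d$ is mapped to the value at time $1$ of
$$dZ_t=f(Z_t,t,\theta(t))\,dt+g(Z_t,t,\theta(t))\,dW_t,\qquad Z_0=x, \tag{1}$$
where $W$ is a Brownian motion in $\mathbb R^q$ and $\theta(t)\in\mathbb R^p$ holds the weights at depth $t$. Its version of depth $N$ is the stochastic residual network
$$Z_{k/N}=Z_{(k-1)/N}+\tfrac1N f(Z_{(k-1)/N},t_k,\theta_k)+\tfrac1{\sqrt N}\,g(Z_{(k-1)/N},t_k,\theta_k)\,\xi_k, \tag{2}$$
with $t_k=(k-\frac12)/N$ and independent standard Gaussian vectors $\xi_k$. We refer to (1) as the case $N=\infty$. Diffusions that depend on the weights also arise from regularizers such as Gaussian dropout [6].

Counting parameters gives a generalization bound of order $\sqrt{pN/n}$, which says nothing as $N\to\infty$. For neural ODEs, Marion [2] and Verma and Kumar [1] avoid this by assuming that $\theta$ is Lipschitz in time. Both papers name neural SDEs as a direction for future work.

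The stochastic case has a difficulty of its own. Fast oscillations of the weights average out in an ordinary integral, but not in a stochastic one:
$$\mathbb E\Big|\int_0^1\theta\,dW-\int_0^1\theta'\,dW\Big|^2=\int_0^1|\theta-\theta'|^2\,dt.$$
So the solutions of (1) have no finite cover in mean square at small scales, even when $d=p=1$. One has to compare their laws. The usual sharp comparisons of laws need smoothness or ellipticity, and a trained ReLU diffusion need have neither.

**Contribution.** We prove that the generalization error of (1) and (2) is at most $\sqrt{p\min\{N,d\}/n}$, up to logarithms, with no smoothness, no ellipticity and no regularity of the weights in time (Theorem 5.4). We prove that this dependence on $p$, $N$, $d$ and $n$ cannot be improved by any learning rule (Theorem 5.5). The upper bound rests on an analogue of Maurey's sampling lemma for products of diffusion semigroups (Lemma 5.2).

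**Organization.** Section 2 reviews earlier work and Section 3 collects standard tools. Section 4 sets up the learning problem, and Section 5 states the results. Section 6 gives examples and Section 7 concludes. The proofs are in the appendix.

## 2 RELATED WORKS

**Generalization of continuous-depth models.** Marion [2] treats ODEs whose dynamics are linear in the parameters, and Verma and Kumar [1] consider nonlinear dynamics. Bleistein and Guilloux [7] study controlled equations driven by Lipschitz paths. Bounds of order $n^{-1/2}$ for deterministic models are given by E, Ma and Wu [10], Hanson and Raginsky [8], and Huang, Sun and Wu [9]. Jabir, Šiška and Szpruch [21] analyze strongly regularized mean-field ODEs. None of these bounds covers a trained Brownian term in the state equation.

**Generalization of noisy networks.** Fathollah Pour and Ashtiani [11] and He and Goldfeld [12] study networks of finite depth with prescribed noise between the layers. There the noise limits capacity. Here it is trained and may vanish, and Theorem 5.5 shows that it can add capacity.

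**Sampling and approximation of diffusions.** Sparsifying an average by sampling is due to Maurey [13]. It was applied to the layers of deterministic residual networks in [10]. Moving coefficients by a random walk until most of them hit a boundary is an idea from discrepancy theory [14].

Smoothing is a standard device for degenerate equations with Lipschitz data, where it gives errors of order $m^{-1/4}$ for $m$ time steps [15]. We need the order $\sqrt{d/m}$, which is known up to logarithms for sums of bounded i.i.d. vectors [16]. We obtain it by combining two classical tools. One is derivative estimates of Bernstein–Oleinik type (see [17]). The other is an entropy identity of de Bruijn type, which controls the velocity of the probability flow [18].

## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Throughout, $L\ge1$ is a Lipschitz constant in the state variable. The letter $C$ denotes constants that depend only on $L$; all of them are at most $e^{O(L^2)}$.

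**Definition 3.1.** The covering number $\mathcal N(\varepsilon,\mathcal H,L_2(P_n))$ is the least number of balls of radius $\varepsilon$ that cover the class $\mathcal H$, in the $L_2$ norm of the empirical measure $P_n$. The centers need not lie in $\mathcal H$.

The first lemma is the usual consequence of Itô's isometry and Gronwall's inequality.

**Lemma 3.2 (Stability).** Let $dZ=f_t(Z)\,dt+g_t(Z)\,dW$ on $[0,S]$, where $S\le2$, the coefficients are $L$-Lipschitz, and $W$ has finitely or countably many components. Let $dZ'=\phi_t\,dt+\gamma_t\,dW$ be a square-integrable Itô process. Then
$$\sup_t\mathbb E|Z_t-Z'_t|^2\le C\,\mathbb E|Z_0-Z_0'|^2+C\int_0^S\mathbb E\big(|\phi_t-f_t(Z'_t)|^2+|\gamma_t-g_t(Z'_t)|^2\big)\,dt.$$
The same holds if $f_t$ and $g_t$ are always evaluated at the state at the last point of a fixed time grid.

The next lemma combines symmetrization, McDiarmid's inequality and Massart's finite-class bound [19], the last applied to each link of a chain of covers.

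**Lemma 3.3 (Chaining).** Let $\mathcal H$ be a class of $[0,1]$-valued functions. Suppose that for every sample of size $n$ we have $\log\mathcal N(\varepsilon_j,\mathcal H,L_2(P_n))\le D_j$ for $0\le j\le j_*$, with $D_j$ nondecreasing. Then, with probability at least $1-\delta$,
$$\sup_{h\in\mathcal H}|\mathbb Eh-P_nh|\le2\varepsilon_{j_*}+\frac4{\sqrt n}\Big(\sqrt{D_0}+\sum_{j=1}^{j_*}(\varepsilon_j+\varepsilon_{j-1})\sqrt{D_j}\Big)+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**Lemma 3.4 (Feller's diffusion; [20, Ch. XI]).** The equation $dw=\sqrt w\,dW$ with $w(0)\ge0$ has a unique nonnegative solution. It is a martingale, and
$$\operatorname{Var}w(s)=s\,w(0),\qquad \Pr(w(s)=0)=e^{-2w(0)/s}.$$

**Lemma 3.5 (Gaussian smoothing).** Let $\phi:\mathbb R^d\to\mathbb R$ be Lipschitz, let $Y\sim N(0,I_d)$, and put $\bar\phi(z)=\mathbb E\phi(z+\eta Y)$. Then
$$|\nabla^2\bar\phi(z)|^2\le\eta^{-2}\,\mathbb E|\nabla\phi(z+\eta Y)|^2.$$

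*Proof.* Integration by parts gives $\partial_{ij}\bar\phi(z)=\eta^{-1}\mathbb E[\partial_i\phi(z+\eta Y)Y_j]$. Apply Bessel's inequality to the orthonormal variables $Y_j$ and sum over $i$. ∎

## 4 THE LEARNING PROBLEM

Let $\Theta$ be a subset of the unit ball of a norm $\|\cdot\|$ on $\mathbb R^p$. For $N=\infty$, a hypothesis is any measurable function $\theta:[0,1]\to\Theta$. For finite $N$, it is any sequence in $\Theta^N$. Its expected loss on an example $(x,y)$ is
$$h_\theta(x,y)=\mathbb E[\ell(Z_1,y)\mid Z_0=x],$$
where the expectation is over the noise of the model. Let $\mathcal H_N$ be the class of these functions.

Given an i.i.d. sample $(x_i,y_i)_{i\le n}$, the risk and the empirical risk are
$$R(\theta)=\mathbb E\,h_\theta(x,y),\qquad R^n(\theta)=\frac1n\sum_{i=1}^nh_\theta(x_i,y_i).$$
Thus $R^n$ is the objective of training with fresh noise in each forward pass. We fix constants $B,K,L,\mu\ge1$.

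**Assumption 1.** We have $|f|,|g|\le B$, and both $f$ and $g$ are $L$-Lipschitz in $z$.

**Assumption 2.** For all arguments,
$$|f(z,t,\theta)-f(z,t',\theta')|+|g(z,t,\theta)-g(z,t',\theta')|\le K(1+|z|)\max\{|t-t'|,\|\theta-\theta'\|\}.$$

**Assumption 3.** The inputs satisfy $|x|\le K$.

**Assumption 4.** The loss $\ell(z,y)$ takes values in $[0,1]$ and is $\mu$-Lipschitz in $z$.

Assumption 2 concerns the architecture and puts no restriction on the path $t\mapsto\theta(t)$. The constant $K$ will appear only inside a logarithm. By Lemma 3.2, $\mathcal H_N$ is separable in the uniform norm, so the suprema below are measurable.

## 5 MAIN RESULTS

We begin with three lemmas that lead to the upper bound.

A *layer* is a pair of time-independent coefficients $(f_k,g_k)$ satisfying Assumption 1. Fix layers $1,\dots,M$, a starting point $x$ and a $\mu$-Lipschitz function $F$. For $w\in[0,\infty)^M$, run the SDE of layer $1$ for time $w_1$, then that of layer $2$ for time $w_2$, and so on. Let $J(w)$ be the expected value of $F$ at the end.

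**Lemma 5.1.** For each integer $m\ge1$ there is a smooth function $\bar J$ on $[0,\infty)^M$ such that, whenever $\|w\|_1\le2$,
$$|\bar J(w)-J(w)|\le C\mu B\sqrt{d/m}, \tag{3}$$
$$\sum_kw_k\,(\partial_k\bar J(w))^2\le C\mu^2B^2, \tag{4}$$
$$\sum_kw_k\,|\partial_k^2\bar J(w)|\le C\mu B\sqrt{dm\log(2m)}. \tag{5}$$

**Lemma 5.2 (Compression in depth).** Let $\|w\|_1=1$ and $m\ge1$. There is a random vector $\hat w\in[0,\infty)^M$, with at most $4m$ nonzero entries and $\|\hat w\|_1\le2$, such that
$$\mathbb E\big(J(\hat w)-J(w)\big)^2\le C\mu^2B^2\,\frac{d\log(2m)}m.$$
The law of $\hat w$ depends only on $w$ and $m$.

**Remark.** The error does not depend on the number $M$ of layers. The same random vector works for every input and label, so one short model approximates the original on average over a whole sample.

**Lemma 5.3 (Covering numbers).** Under Assumptions 1–4, for all $N\le\infty$, all $m\ge1$ and all samples,
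$$\log\mathcal N\Big(C\mu B\sqrt{\tfrac{d\log(2m)}m},\ \mathcal H_N,\ L_2(P_n)\Big)\le Cpm\log(2Km). \tag{6}$$
For finite $N$ we also have
$$\log\mathcal N\big(C\mu B/m,\ \mathcal H_N,\ L_2(P_n)\big)\le CpN\log(2Km). \tag{7}$$

**Theorem 5.4 (Generalization bound for neural SDEs).** Let $1\le N\le\infty$ and let Assumptions 1–4 hold. With probability at least $1-\delta$, every hypothesis $\theta$ satisfies
$$|R(\theta)-R^n(\theta)|\le C\mu B\sqrt{\frac{p\min\{N,d\}}n}\,\log^2(2Kn)+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

For the converse we use labels $y=\pm1$ and a loss $\ell(z,y)=\frac12(1-y\Phi(z))$, with a fixed readout $\Phi:\mathbb R^d\to[-1,1]$. A learning rule may return any function $\hat\Phi$ from inputs to $[-1,1]$, whether or not it comes from the model. Its risk is $R(\hat\Phi)=\mathbb E\frac12(1-y\hat\Phi(x))$.

**Theorem 5.5 (Matching lower bound).** There is an absolute constant $c>0$ with the following property. For all $p\ge1$, $d\ge3$ and $1\le N\le\infty$, there are coefficients and a readout satisfying the assumptions with
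$$f=0,\qquad q=1,\qquad B=L=\mu=1,\qquad K=4pd,$$
such that for every $n$ and every learning rule, some data distribution gives
$$\mathbb E R(\hat\Phi)-\inf_\theta R(\theta)\ge c\min\Big\{1,\sqrt{\frac{p\min\{N,d\}}n}\Big\}.$$

**Remark.** Empirical risk minimization has excess risk at most $2\sup_\theta|R-R^n|$. The two theorems therefore determine both the worst-case generalization gap and the minimax excess risk, up to logarithms. Since $f=0$ in Theorem 5.5, the diffusion alone produces the factor $\min\{N,d\}$.

Unbounded coefficients, such as ReLU networks, cost an arbitrarily small power of $n$.

**Corollary 5.6.** Replace the condition $|f|,|g|\le B$ by $|f(0,t,\theta)|,|g(0,t,\theta)|,|x|\le B$. Then for each $\epsilon>0$, Theorem 5.4 holds with $C$ replaced by $C_{L,\epsilon}\,n^{\epsilon}$.

**Outline of the proof.** We let the durations $w_k$ evolve as independent Feller diffusions for time $1/m$. At that time only $O(m)$ of them are nonzero. By Itô's formula, (4) controls the fluctuation of $\bar J$ along the way and (5) controls its bias.

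The main work is (5). We smooth the model at scale $\eta=m^{-1/2}$. The sum in (5) involves four spatial derivatives of the solution of the backward Kolmogorov equation. A pointwise bound on them costs $\eta^{-3}$ and leads only to the rate $n^{-1/4}$. We save two powers of $\eta$:

1. Integration by parts moves one derivative onto the density of the state. Its total cost is bounded by the growth of entropy, which is $O(d\log(2m))$.
2. Another derivative points in a direction in which the noise acts. An energy estimate controls it on average over time at no extra cost.

Neither estimate depends on a lower bound for the noise. The compressed models can then be counted, and chaining finishes the proof.

For Theorem 5.5, the weights select the coordinates that receive noise. The support of the final state then spells out a word of an error-correcting code, which a Lipschitz readout can decode.

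### 5.1 Comparison with other bounds

The bound of Marion [2] is for $g=0$ and for $f$ linear in $\theta$. It contains a term of order $p\sqrt{K_\Theta}\,n^{-1/4}$, where $K_\Theta$ is the Lipschitz constant of the weights in time. Theorem 5.4 has no such term. It covers both extensions proposed in [2], to nonlinear parametrizations and to SDEs.

Verma and Kumar [1] state a bound of order $n^{-1/2}$ for $g=0$, with a constant that grows with the Lipschitz constant of the weights in time. Their argument covers trajectories as functions of time. We cover the losses as functions of the data, and use no result from [1].

The bounds in [8, 9, 10] concern deterministic models. We do not claim that the factor $\min\{N,d\}$ is needed when $g=0$.

## 6 ILLUSTRATIONS

**Multilayer coefficients.** Let $f$ and $g$ be feedforward networks with Lipschitz activations and bounded weights and biases. They satisfy the Lipschitz conditions in Assumptions 1 and 2, with $p$ their total number of parameters. Theorem 5.4 applies if their outputs are bounded, and Corollary 5.6 applies otherwise.

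**Arbitrary width.** Let $\phi(z,\theta)=v\tanh(a\cdot z+b)$ with $\theta=(v,a,b)$ and $|v|,|a|,|b|\le1$. Give each of $I$ neurons its own multiplicative noise:
$$dZ=\frac1I\sum_{i=1}^I\phi(Z,\theta_i(t))\,dt+\frac1{\sqrt I}\sum_{i=1}^I\phi(Z,\theta_i(t))\,dW^i.$$
Now take (1) with $f=g=\phi$, and let $\theta(t)$ cycle faster and faster through $\theta_1(t),\dots,\theta_I(t)$. The laws are tight, and every limit solves the well-posed martingale problem of the wide model.

Its expected loss is therefore a bounded pointwise limit of functions in $\mathcal H_\infty$, with $p=2d+1$. Theorem 5.4 passes to such limits. It gives a bound of order $d/\sqrt n$, up to logarithms, for all widths at once.

**The noise must be fresh.** Take $d=p=1$, $x=0$, $f=0$, $g=\theta\in[-1,1]$, uniformly random labels $\pm1$, and $\ell=\min\{1,(1-yz)_+\}$. Every hypothesis has risk at least $1/2$.

Suppose that example $i$ keeps one fixed noise sequence $(\xi^i_k)$, and set $\theta_k=\operatorname{sign}\sum_iy_i\xi_k^i$. Then $y_iZ_1^i$ has mean $\sqrt{2N/(\pi n)}$ and variance at most $1$. The training loss tends to zero as $N\to\infty$. So Theorem 5.4 has no counterpart for frozen noise.

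## 7 CONCLUSION

For Lipschitz neural SDEs and their discretizations, the worst-case number of samples needed for accuracy $\varepsilon$ is $p\min\{N,d\}/\varepsilon^2$, up to logarithms. In this sense an infinitely deep stochastic model is as hard to learn as one with $d$ layers.

Our constants grow exponentially with the Lipschitz constant in the state, as those of [1, 2] do, and we have not optimized the logarithms. The lower bound uses specially designed coefficients and readout, so particular architectures may admit smaller bounds. It remains to find the sharp rate at finite depth for non-Gaussian noise, such as Bernoulli dropout.

## Appendix

**Organization of the Appendix.** Sections A.1–A.3 prove Lemmas 5.1–5.3. Section A.4 proves the upper bounds and Section A.5 the lower bound.

## A Proofs

### A.1 Proof of Lemma 5.1

Replace the state by $(z-x)/B$ and the function $F$ by $(F-F(x))/(\mu B)$. This leaves $L$ unchanged, so we may assume that $B=\mu=1$, $x=0$ and $F(0)=0$. All estimates below are uniform over $\|w\|_1\le2$.

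**Step 1: reduction to a torus.** Let $\pi:\mathbb R^d\to[-m,m]^d$ apply to each coordinate the triangle wave of period $4m$ that equals the identity on $[-m,m]$. This map is $1$-Lipschitz. Compose $f_k$, $g_k$ and $F$ with $\pi$.

The old and new processes agree until they leave the ball of radius $m$. Both satisfy $\mathbb E\sup_t|Z_t|^2\le C$, so they leave it with probability at most $C/m^2$. By the Cauchy–Schwarz inequality, $J$ changes by at most $C/m$.

Next, convolve $f_k$, $g_k$ and $F$ with a sufficiently narrow mollifier. This preserves their bounds and Lipschitz constants, and by Lemma 3.2 it changes $J$ by at most $1/m$. We may thus assume that they are smooth functions on $\mathbb T=\mathbb R^d/4m\mathbb Z^d$.

**Step 2: the smoothed model.** Put $\eta=m^{-1/2}$, and let a bar denote the smoothing of Lemma 3.5. Define
$$b_k=\bar f_k,\qquad a_k=\overline{g_kg_k^\top}+\frac{\eta^2}dI_d,\qquad \mathcal L_k=b_k\cdot\nabla+\tfrac12\operatorname{tr}(a_k\nabla^2).$$
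Smoothing the covariance, rather than $g_k$ itself, is what makes (12) below work. Let $\rho_0$ be the density of $\eta Y$ on $\mathbb T$, and set
$$\bar J(w)=\int_{\mathbb T}\rho_0\;e^{w_1\mathcal L_1}\cdots e^{w_M\mathcal L_M}\bar F.$$

We drop the index $k$ and write $a=\sum_\alpha G_\alpha G_\alpha^\top$. The vector fields $G_\alpha$ are of two kinds:

- $G_{(j,y)}(z)=g(z+\eta y)e_j$, summed over $j\le q$ and integrated over $y\sim N(0,I_d)$;
- the constant fields $\eta e_i/\sqrt d$, summed over $i\le d$.

The symbol $\sum_\alpha$ includes this integration. Let $A_\alpha$ be the Jacobian matrix of $G_\alpha$. Assumption 1 gives $\sum_\alpha|A_\alpha e|^2\le L^2|e|^2$ for every vector $e$. Hence
$$\sum_\alpha|G_\alpha|^2\le2,\qquad\sum_\alpha|A_\alpha|^2\le dL^2,\qquad\Big|\sum_\alpha A_\alpha^\top X_\alpha\Big|^2\le L^2\sum_\alpha|X_\alpha|^2. \tag{8}$$
The last inequality holds for vectors $X_\alpha$ by duality, and then for matrices column by column.

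To prove (3), expand the fields in an orthonormal basis of the $L_2$ space of the index $\alpha$. This realizes the smoothed diffusion as an SDE driven by countably many Brownian motions.

The unsmoothed diffusion is realized with the same noise by taking $G^0_{(j,y)}(z)=g(z)e_j$ and replacing the constant fields by zero. We have
$$\sum_\alpha|G_\alpha-G_\alpha^0|^2\le L^2\eta^2d+\eta^2,\qquad|b-f|\le L\eta\sqrt d,\qquad|\bar F-F|\le\eta\sqrt d,$$
and $\mathbb E|\eta Y|^2=\eta^2d$. Lemma 3.2 now gives (3).

**Step 3: derivatives in the durations.** Each $\mathcal L_k$ is elliptic with smooth coefficients on a compact torus. So its semigroup acts smoothly on $C^\infty(\mathbb T)$, including at time zero, and $\bar J$ is smooth. The added ellipticity serves only to justify such manipulations.

Fix $w$ and let $S=\|w\|_1$. Divide $[0,S]$ into consecutive intervals of lengths $w_k$, and let $\mathcal L=\mathcal L_k$ on the $k$th. Let $u$ and $\rho$ solve
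$$\partial_tu+\mathcal Lu=0,\quad u_S=\bar F,\qquad\qquad\partial_t\rho=\mathcal L^*\rho,$$
with $\rho$ starting from $\rho_0$. Both are smooth in space, and their spatial derivatives are continuous and piecewise smooth in time. By the maximum principle, $\rho>0$. Write
$$\langle\phi\rangle_t=\int_{\mathbb T}\phi_t\,\rho_t,\qquad\|\phi\|_*^2=\int_0^S\langle|\phi|^2\rangle_t\,dt,\qquad v=\mathcal Lu.$$

Differentiating $\bar J$ in $w_k$ inserts a factor $\mathcal L_k$, which commutes with its own semigroup. Thus $\partial_k\bar J=\langle v\rangle_t$ and $\partial_k^2\bar J=\langle\mathcal Lv\rangle_t$ for every $t$ inside the $k$th interval. Consequently
$$\sum_kw_k(\partial_k\bar J)^2\le\|v\|_*^2,\qquad\sum_kw_k|\partial_k^2\bar J|=\int_0^S|\langle\mathcal Lv\rangle_t|\,dt. \tag{9}$$

**Step 4: energy estimates.** For a vector- or matrix-valued function $V$, let
$$\Gamma(V)=\Big(\sum_\alpha|(G_\alpha\cdot\nabla)V|^2\Big)^{1/2}.$$
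The product rule gives
$$\frac d{dt}\langle|V|^2\rangle_t=\big\langle2V\cdot(\partial_t+\mathcal L)V+\Gamma(V)^2\big\rangle_t.$$
Suppose that $|(\partial_t+\mathcal L)V|\le2L(|V|+\Gamma(V))+\psi$ for some function $\psi\ge0$. With $\lambda=8L^2+4L+2$, Young's inequality yields
$$\frac d{dt}\big(e^{\lambda t}\langle|V|^2\rangle_t\big)\ge e^{\lambda t}\big\langle|V|^2+\tfrac12\Gamma(V)^2-\psi^2\big\rangle_t.$$
Integrating over $[0,S]$, we obtain
$$\|V\|_*+\|\Gamma(V)\|_*\le C\big(\sup|V_S|+\|\psi\|_*\big). \tag{10}$$

We apply this to $P=\nabla u$ and then to $H=\nabla^2u$. Differentiating the backward equation once gives
$$-(\partial_t+\mathcal L)P=(Db)^\top P+\sum_\alpha A_\alpha^\top HG_\alpha.$$
Since $\Gamma(P)^2=\sum_\alpha|HG_\alpha|^2$, the right side has norm at most $L(|P|+\Gamma(P))$ by (8). Also $|P_S|\le1$. So (10) gives
$$\|P\|_*+\|\Gamma(P)\|_*\le C. \tag{11}$$

Let $T_\alpha=(G_\alpha\cdot\nabla)H$, so that $\Gamma(H)^2=\sum_\alpha|T_\alpha|^2$. Differentiating the backward equation twice gives
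$$-(\partial_t+\mathcal L)H=Q+Q^\top+E,$$
where
$$Q=(Db)^\top H+\sum_\alpha A_\alpha^\top T_\alpha,\qquad E_{ij}=\partial_{ij}b\cdot P+\tfrac12\operatorname{tr}(H\,\partial_{ij}a).$$
By (8), $|Q|\le L(|H|+\Gamma(H))$.

To bound $E$ at a point $(t,z)$, freeze $P$ and $H$ at their values there and define
$$\phi(z')=f(z')\cdot P+\tfrac12\operatorname{tr}\big(g(z')^\top Hg(z')\big).$$
Then $E=\nabla^2\bar\phi(z)$ and $|\nabla\phi(z')|\le L|P|+L|Hg(z')|$. By the definition of the fields $G_\alpha$, we have $\mathbb E|Hg(z+\eta Y)|^2\le\Gamma(P)^2$. Lemma 3.5 therefore gives
$$|E|\le\frac L\eta\big(|P|+\Gamma(P)\big). \tag{12}$$
The same lemma gives $|H_S|\le1/\eta$. Using (10) with $\psi=|E|$, and then (11), we get
$$\|H\|_*+\|\Gamma(H)\|_*\le C/\eta. \tag{13}$$

Finally,
$$v=b\cdot P+\tfrac12\sum_\alpha G_\alpha\cdot HG_\alpha,$$
$$\nabla v=Hb+\tfrac12\sum_\alpha T_\alpha G_\alpha+(Db)^\top P+\sum_\alpha A_\alpha^\top HG_\alpha.$$
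By (8) and the Cauchy–Schwarz inequality,
$$|v|\le|P|+\Gamma(P),\qquad|\nabla v|\le|H|+\Gamma(H)+L\big(|P|+\Gamma(P)\big).$$
So (11) and (13) imply
$$\|v\|_*\le C,\qquad\|\nabla v\|_*\le C/\eta. \tag{14}$$
With (9), this proves (4).

**Step 5: growth of entropy.** Define
$$s_\alpha=\frac{\operatorname{div}(\rho G_\alpha)}\rho=G_\alpha\cdot\nabla\log\rho+\operatorname{div}G_\alpha.$$
Omitting the indices, we have the pointwise identities
$$G\cdot\nabla s=G^\top(\nabla^2\log\rho)G+(AG)\cdot\nabla\log\rho+G\cdot\nabla\operatorname{div}G,$$
$$\operatorname{div}(AG)=\operatorname{tr}(A^2)+G\cdot\nabla\operatorname{div}G.$$
Integration by parts gives $\langle s^2\rangle=-\langle G\cdot\nabla s\rangle$. It also gives $\langle X\cdot\nabla\log\rho\rangle=-\langle\operatorname{div}X\rangle$ for every smooth field $X$. Combining these,
$$\langle s^2\rangle=-\langle G^\top(\nabla^2\log\rho)G\rangle+\langle\operatorname{tr}(A^2)\rangle.$$
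Hence the entropy $\mathcal E_t=-\langle\log\rho\rangle_t$ satisfies
$$\frac{d\mathcal E_t}{dt}=-\langle\mathcal L\log\rho\rangle_t=\langle\operatorname{div}b\rangle_t+\frac12\sum_\alpha\big\langle s_\alpha^2-\operatorname{tr}(A_\alpha^2)\big\rangle_t.$$

Each one-dimensional factor of $\rho_0$ is a wrapped Gaussian density, bounded by $\frac1{\eta\sqrt{2\pi}}+\frac1{4m}\le\frac1\eta$. So $\mathcal E_0\ge d\log\eta$. Also $\mathcal E_S\le\log\operatorname{vol}\mathbb T=d\log(4m)$. Since $|\operatorname{div}b|\le dL$ and $\sum_\alpha\operatorname{tr}(A_\alpha^2)\le dL^2$, we conclude that
$$\int_0^S\sum_\alpha\langle s_\alpha^2\rangle_t\,dt\le2d\log\frac{4m}\eta+4dL+2dL^2\le Cd\log(2m). \tag{15}$$

**Step 6: conclusion.** One more integration by parts gives $\langle\mathcal Lv\rangle_t=\langle U\cdot\nabla v\rangle_t$, where
$$U=b-\frac12\sum_\alpha(A_\alpha G_\alpha+s_\alpha G_\alpha).$$
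By (8), $|U|\le1+L\sqrt d+(\sum_\alpha s_\alpha^2)^{1/2}$. So (15) gives $\|U\|_*\le C\sqrt{d\log(2m)}$. By (9) and (14),
$$\sum_kw_k|\partial_k^2\bar J|\le\|U\|_*\|\nabla v\|_*\le C\eta^{-1}\sqrt{d\log(2m)},$$
which is (5). ∎

### A.2 Proof of Lemma 5.2

Let $w_1(s),\dots,w_M(s)$ be independent Feller diffusions with $w(0)=w$. Let $\tau$ be the first time at which $\|w(s)\|_1=2$. The total mass is a martingale with mean $1$ and variance $s$, so Doob's inequality gives $\Pr(\tau\le1/m)\le1/m$.

By Lemma 3.4, the number of nonzero entries of $w(1/m)$ is a sum of independent indicators with means at most $2mw_k$. Its mean and variance are at most $2m$. By Chebyshev's inequality, it exceeds $4m$ with probability at most $1/(2m)$.

Let $\mathcal G$ be the event that $\tau>1/m$ and at most $4m$ entries of $w(1/m)$ are nonzero. Then $\Pr(\mathcal G^c)\le2/m$. Put $\hat w=w(1/m)$ on $\mathcal G$ and $\hat w=0$ otherwise. Its law depends only on $w$ and $m$.

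With $\sigma=\min\{\tau,1/m\}$, Itô's formula reads
$$\bar J(w(\sigma))-\bar J(w)=\sum_k\int_0^\sigma\sqrt{w_k}\,\partial_k\bar J\,dW^k+\frac12\int_0^\sigma\sum_kw_k\,\partial_k^2\bar J\,ds.$$
By (4), the first term has second moment at most $C\mu^2B^2/m$. By (5), the second is at most $C\mu B\sqrt{d\log(2m)/m}$ in absolute value.

On $\mathcal G$ we have $\hat w=w(\sigma)$, and (3) lets us replace $\bar J$ by $J$ at both ends. On $\mathcal G^c$ the error is $|J(0)-J(w)|\le2\mu B$, which contributes at most $8\mu^2B^2/m$ to the second moment. ∎

### A.3 Proof of Lemma 5.3

Let $\mathcal D\subset[0,1]\times\Theta$ be a net of radius $(K^2m)^{-1}$ for the norm $\max\{|t|,\|\theta\|\}$. By the volume bound, we can take $|\mathcal D|\le(3K^2m)^{p+1}$. Each point of $\mathcal D$ defines a layer.

**Rounding the parameters.** Every process considered here has $L_2$ norm at most $K+4B$ at all times. Replace each pair $(t,\theta(t))$, or $(t_k,\theta_k)$, by a nearest point of $\mathcal D$. By Assumption 2 and Lemma 3.2, this changes $h_\theta$ by at most $C\mu B/m$, uniformly in $(x,y)$. For finite $N$ there are $|\mathcal D|^N$ possible results. This proves (7), and also (6) when $N\le m$.

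**Reduction to finitely many layers.** If $N=\infty$, the rounded path is a measurable function with values in the finite set $\mathcal D$. It is an $L_2$ limit of $\mathcal D$-valued step functions, and by Lemma 3.2 their expected losses converge uniformly.

If $m<N<\infty$, compare the rounded network with the SDE that runs each of its layers for time $1/N$. The continuous interpolation of (2) moves by at most $2B/\sqrt N$ in $L_2$ within a step. By Lemma 3.2, the expected losses differ by at most $C\mu B/\sqrt N$.

In both cases we obtain a finite sequence of layers from $\mathcal D$, with durations $w$ summing to $1$, such that
$$|h_\theta(x,y)-J_{x,y}(w)|\le C\mu B/\sqrt m\qquad\text{for all }(x,y).$$
Here $J_{x,y}$ is the function $J$ for the starting point $x$ and $F=\ell(\cdot,y)$.

**Compression and counting.** Average Lemma 5.2 over the sample. Some realization of $\hat w$ then satisfies
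$$\frac1n\sum_i\big(J_{x_i,y_i}(\hat w)-J_{x_i,y_i}(w)\big)^2\le C\mu^2B^2\frac{d\log(2m)}m.$$

Round its nonzero entries down to multiples of $m^{-3}$. Shortening one layer by at most $m^{-3}$ moves the state at the end of that layer by at most $2Bm^{-3/2}$ in $L_2$. Drive the later layers by the same noise and apply Lemma 3.2. Since there are at most $4m$ such changes, the expected loss changes by at most $C\mu B/\sqrt m$ in total.

The resulting function of $(x,y)$ is determined by an ordered list of $4m$ pairs, each consisting of a point of $\mathcal D$ and a duration, possibly zero. There are at most $(|\mathcal D|(2m^3+1))^{4m}$ lists. This proves (6). ∎

### A.4 Proofs of Theorem 5.4 and Corollary 5.6

Apply Lemma 3.3 to the covers (6) with $m=2^j$ and $j_*=\lceil\log_2n\rceil$. For each $j\ge1$,
$$(\varepsilon_j+\varepsilon_{j-1})\sqrt{D_j}\le C\mu B\sqrt{pd}\,\log(2Kn).$$
The quantities $\sqrt{D_0}$ and $\sqrt n\,\varepsilon_{j_*}$ obey the same bound. Summing gives the theorem with $d$ in place of $\min\{N,d\}$. If $N<d$, use instead the single cover (7) with $m=n$, taking $j_*=0$. This proves Theorem 5.4.

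For the corollary, compose $f$ and $g$ with the projection onto the ball of radius $Bn^\epsilon$. The new coefficients satisfy Assumptions 1 and 2 with $B$ replaced by $2LBn^\epsilon$.

For $k\ge2$, the Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E\sup_t|Z_t|^k\le C_{L,k}B^k$, uniformly in $d$, $q$, $N$ and $\theta$. Taking $k=\max\{2,1/\epsilon\}$, the process leaves the ball with probability at most $C_{L,\epsilon}/n$. So the truncation changes each $h_\theta$ by at most that amount. Now apply Theorem 5.4 to the truncated model. ∎

### A.5 Proof of Theorem 5.5

**The code.** Let $r=\min\{N,\lfloor(d-1)/2\rfloor\}$, so that $r\ge\min\{N,d\}/4$. By Hoeffding's inequality, a maximal subset of $\{\pm1\}^r$ with pairwise Hamming distances at least $r/4$ has at least $e^{r/8}>1$ elements. Hence, for $\nu=\max\{1,\lfloor r/6\rfloor\}\ge r/12$, there is a map
$$\operatorname{code}:\{\pm1\}^\nu\to\{\pm1\}^r$$
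that sends distinct messages to words differing in at least $r/4$ places.

**The model.** Write the state as $(z_0,z')\in\mathbb R\times\mathbb R^{d-1}$. Choose orthonormal vectors $e_{l,+},e_{l,-}$, for $l\le r$, in the second factor. Identify the indices $i\le D:=p\nu$ with the pairs $(j,a)$, where $j\le p$ and $a\le\nu$. The inputs are $x_i=(2i,0)$, and we put $\kappa_i(z_0)=(1-|z_0-2i|)_+$.

Let $\Delta=\lfloor N/r\rfloor/N$, or $\Delta=1/r$ if $N=\infty$. Then $\frac1{2r}\le\Delta\le\frac1r$. Let $\chi_l$ be the symmetric tent function of height $1$ on the $l$th time slot $[(l-1)\Delta,l\Delta]$. Take $\Theta=[-1,1]^p$, $f=0$ and
$$g(z,t,\theta)=\sum_{i=(j,a)}\kappa_i(z_0)\sum_{l\le r}\chi_l(t)\Big(\frac{1+\theta^j}2\,e_{l,+}+\frac{1-\theta^j}2\,e_{l,-}\Big),$$
where $\theta^j$ is the $j$th coordinate of $\theta$.

To each message $\omega\in\{\pm1\}^\nu$ associate the span of the vectors $e_{l,\operatorname{code}(\omega)_l}$, $l\le r$. Let $V_a^\pm$ be the union of these subspaces over the messages with $\omega_a=\pm1$. The readout is
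$$\Phi(z)=\frac12\sum_{i=(j,a)}\kappa_i(z_0)\Big(\min\{1,\operatorname{dist}(z',V_a^-)\}-\min\{1,\operatorname{dist}(z',V_a^+)\}\Big).$$

At any point, at most one $\kappa_i$ and at most one $\chi_l$ are nonzero. So $|g|\le1$, and $g$ is $1$-Lipschitz in $z$, $1$-Lipschitz in $\theta$ and $4r$-Lipschitz in $t$. Moreover $\Phi$ is $2$-Lipschitz and $|x_i|\le pd$. The assumptions hold with the stated constants.

**Shattering.** Fix signs $\omega=(\omega_{ja})\in\{\pm1\}^D$. On slot $l$, let $\theta^j$ equal $c_{jl}:=\operatorname{code}(\omega_{j\cdot})_l$. Starting from $x_{(j,a)}$, the coordinate $z_0$ stays fixed and
$$Z_1'=\sqrt v\sum_{l\le r}\zeta_l\,e_{l,c_{jl}},$$
with independent standard Gaussians $\zeta_l$.

If $N=\infty$, then $v=\Delta/3$. If $N$ is finite, the average of $\chi_l$ over the points $t_k$ in its slot is at least $1/2$, because the midpoint rule overestimates the integral of a concave function. In both cases $v\ge\Delta/4\ge1/(8r)$.

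The vector $Z_1'$ lies in $V_a^{\omega_{ja}}$, so $\omega_{ja}\Phi(Z_1)\ge0$. Each subspace in the opposite union is orthogonal to at least $r/4$ of the vectors $e_{l,c_{jl}}$.

We have $\Pr(|\zeta_l|\le1/16)\le1/16$. By Markov's inequality, with probability at least $1/2$, at most $r/8$ of the $\zeta_l$ are that small. On this event the distance from $Z_1'$ to the opposite union is at least $\frac1{16}\sqrt{vr/8}\ge\frac1{128}$. Therefore
$$\omega_i\,\mathbb E[\Phi(Z_1)\mid Z_0=x_i]\ge\gamma:=\tfrac1{512}\qquad\text{for all }i\le D. \tag{16}$$

**Assouad's argument.** Put $\beta=\frac\gamma3\min\{1,\sqrt{D/n}\}$. Given $\omega$, let $x$ be uniform on the $D$ inputs and let $\Pr(y=1\mid x_i)=(1+\beta\omega_i)/2$. By (16),
$$\inf_\theta R(\theta)\le\frac12-\frac{\beta\gamma}2.$$

If two sign vectors differ in one place, the laws of the corresponding samples have relative entropy
$$\frac nD\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}D.$$
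By Pinsker's inequality, their total variation distance is at most $\beta\sqrt{2n/D}\le\gamma/2$.

Hence, for uniformly random $\omega$, every learning rule satisfies $\mathbb E[\omega_i\hat\Phi(x_i)]\le\gamma/2$ for each $i$. Its expected risk is then at least $\frac12-\frac{\beta\gamma}4$. So for some $\omega$ its expected excess risk is at least $\beta\gamma/4$. Since $D\ge p\min\{N,d\}/48$, the theorem follows. ∎

## References

[1] M. Verma and M. Kumar. Generalization bound for a general class of neural ordinary differential equations. arXiv:2508.18920, 2025.

[2] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. NeurIPS, 2023.

[3] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.

[4] B. Tzen and M. Raginsky. Neural stochastic differential equations: deep latent Gaussian models in the diffusion limit. arXiv:1905.09883, 2019.

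[5] P. Kidger et al. Neural SDEs as infinite-dimensional GANs. ICML, 2021.

[6] X. Liu et al. Neural SDE: stabilizing neural ODE networks with stochastic noise. arXiv:1906.02355, 2019.

[7] L. Bleistein and A. Guilloux. On the generalization and approximation capacities of neural controlled differential equations. ICLR, 2024.

[8] J. Hanson and M. Raginsky. Rademacher complexity of neural ODEs via Chen–Fliess series. L4DC, 2024.

[9] J. Huang, M. Sun and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921, 2026.

[10] W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation*, 2022.

[11] A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

[12] H. He and Z. Goldfeld. Information-theoretic generalization bounds for deep neural networks. arXiv:2404.03176, 2024.

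[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[14] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.

[15] N. V. Krylov. The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. *Applied Mathematics and Optimization*, 2005.

[16] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 2020.

[17] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[18] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[19] M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[20] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.

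[21] J.-F. Jabir, D. Šiška and Ł. Szpruch. Mean-field neural ODEs via relaxed optimal control. arXiv:1912.05475, 2019.
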